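\documentclass[11pt]{article}
\usepackage[left=24mm,right=24mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\hR}{\hat{\mathscr{R}}}
\newcommand{\hK}{\hat{\mathbf{K}}_\alpha}
\newcommand{\OP}{O_{\mathbb{P}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the rate of convergence for the Tikhonov estimator in functional autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Caponera and Panaretos converts a squared-error rate $\gamma_n$ for the autocovariances of an autoregressive Hilbertian process into the rate $\gamma_n^{1/4}$ for a Tikhonov estimator of its autocorrelation operator. It holds in every Schatten norm under a source condition. We derive this theorem from one identity and one bound on a regularized inverse. The argument has no bias--variance decomposition and does not compare an empirical inverse with a population one. With no further work, it improves the rate to $\gamma_n^{1/2}$ for the same estimator under the same hypotheses.
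\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62G08; secondary 62M10, 65J20.

\noindent\textbf{Keywords and phrases:} autoregressive Hilbertian process, Schatten norm, source condition, Tikhonov regularization.

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Throughout, $\HH$ is a separable Hilbert space over the reals, $\langle\cdot,\cdot\rangle_\HH$ and $\|\cdot\|_\HH$ are its inner product and norm, and $\mathcal{L}(\HH)$ is its algebra of bounded operators, with operator norm $\|\cdot\|_\infty$.

The model under study is the ARH(1) process of \cite{bosq}, that is, the centred stationary sequence in $\HH$ that obeys
\[
X_t=\rho(X_{t-1})+\varepsilon_t,\qquad t\in\mathbb{Z},
\]
where $\{\varepsilon_t\}$ is a strong white noise and the autocorrelation operator $\rho\in\mathcal{L}(\HH)$ satisfies $\sum_{j\ge0}\|\rho^j\|_\infty^2<\infty$. With the convention $(u\otimes v)f=\langle f,v\rangle_\HH\,u$, the autocovariances $\R_h=\mathbb{E}[X_h\otimes X_0]$ satisfy
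\begin{equation}\label{eq:yw}
\R_{-1}=\R_1^*=\R_0\rho^*.
\end{equation}
We take $\R_0$ to be injective, so that \eqref{eq:yw} determines $\rho$. Since $\R_0$ is compact, the equation must be regularized before estimates of $\R_0$ and $\R_1$ can be inserted into it.

The traditional regularization is spectral truncation \cite{bosq,guillas}. Caponera and Panaretos \cite{CP} used Tikhonov's method instead, and obtained rates in all Schatten norms from arbitrary autocovariance estimators. They allow the estimator $\hR_0$ to be indefinite, as it may be when the curves are sparsely observed. The later papers \cite{zhao,masroche} study the ridge estimator $\hR_1(\hR_0+\alpha I)^{-1}$ built from sample autocovariances. That is a different estimator, which relies on $\hR_0$ being nonnegative, so their results do not contain the theorem of \cite{CP}.

The proof in \cite{CP} passes through the Tikhonov solution of the population equation. It computes the bias of that solution with Moore--Penrose inverses, and then compares the empirical and population regularized inverses by a resolvent identity. The closest other work is the deterministic theory of ill-posed problems with a noisy operator \cite{VV,taut,HKKR}. There one typically separates the propagated data error from the regularization bias of the perturbed operator. The bias then needs a perturbation argument of its own; see for instance Lemma~1 and the proof of Proposition~1 in \cite{HKKR}.

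Our aim is to show that no bias term need be formed. The source condition says that $\rho^*=\R_0w$ for some operator $w$, and we compare the estimator directly with $\hR_0w$. This is \emph{exactly} what the estimator returns when its input $\hR_{-1}$ is replaced by $(\hR_0^2+\alpha I)w$. The two inputs are close, and the estimator is linear in its input, with norm at most $1/(2\sqrt\alpha)$. These observations make up the whole proof (Section~\ref{sec:proofs}).

The ingredients are classical. The bound $1/(2\sqrt\alpha)$ and the square-root rate are standard in regularization theory \cite{EHN}, and order-optimal bounds are also known for noisy operators \cite{VV,taut}. Replacing the target by a nearby element in the range of the operator is a familiar device in that literature, and it underlies the approximate source conditions of \cite{HDK}. Our contribution is to make this replacement the first step, which removes the rest of the analysis and sharpens the conclusion of \cite{CP}.

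\paragraph{Additional notation}
We write $I$ for the identity on $\HH$ and $\|\cdot\|_p$, $1\le p<\infty$, for the Schatten norm, i.e.\ the $\ell_p$ norm of the singular values. Apart from the triangle inequality, we use only the following standard properties, valid for $1\le p\le q\le\infty$:
\[
\|T\|_q\le\|T\|_p=\|T^*\|_p,\qquad \|ST\|_p\le\|S\|_\infty\|T\|_p .
\]

\section{Results}\label{sec:results}

Let $\hR_0$ and $\hR_1$ be $\mathcal{L}(\HH)$-valued estimators of $\R_0$ and $\R_1$, indexed implicitly by the sample size $n$. We require $\hR_0$ to be self-adjoint, with no restriction on its sign, and we set
\[
\hR_{-1}=\hR_1^*,\qquad \Delta_0=\hR_0-\R_0,\qquad \Delta_1=\hR_1-\R_1 .
\]
For $\alpha>0$ we have $\hR_0^2+\alpha I\ge\alpha I$, so this operator has a bounded inverse. The estimator of $\rho^*$ studied in \cite{CP} is
\[
\hat\Phi_\alpha=\hK\hR_{-1},\qquad \hK=(\hR_0^2+\alpha I)^{-1}\hR_0 .
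\]
When $\hR_1$ is Hilbert--Schmidt, $\hat\Phi_\alpha$ minimizes $\|\hR_{-1}-\hR_0\Phi\|_2^2+\alpha\|\Phi\|_2^2$, but only the explicit formula is needed here. The regularity hypothesis is also that of \cite{CP}.

\begin{condition}[Source condition]\label{cond:source}
The factorization $\R_{-1}=\R_0^2w$ holds for some $w\in\mathcal{L}(\HH)$ with $\|w\|_p\le M$, where $p\in[1,\infty]$ and $M\in(0,\infty)$ are fixed.
\end{condition}

By \eqref{eq:yw} and the injectivity of $\R_0$, this factorization is equivalent to $\rho^*=\R_0w$. In the statement below, \eqref{eq:old} and the rate $\gamma_n^{1/4}$ are Theorem~1 of \cite{CP}, while \eqref{eq:new} is the stronger bound that the proof produces.

\begin{theorem}\label{th:rate}
Let Condition~\ref{cond:source} hold, and let $\|\Delta_0\|_p^2=\OP(\gamma_n)$ and $\|\Delta_1\|_p^2=\OP(\gamma_n)$ for a bounded sequence $\gamma_n>0$. Then, for every sequence $\alpha_n>0$,
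\begin{equation}\label{eq:new}
\|\hat\Phi_{\alpha_n}-\rho^*\|_p^2=\|\hat\Phi_{\alpha_n}^*-\rho\|_p^2=\OP\Big(\frac{\gamma_n}{\alpha_n}+\alpha_n\Big),
\end{equation}
and in particular
\begin{equation}\label{eq:old}
\|\hat\Phi_{\alpha_n}-\rho^*\|_p^2=\OP\Big(\frac{\gamma_n}{\alpha_n^3}+\alpha_n\Big).
\end{equation}
The squared error is therefore $\OP(\gamma_n^{1/4})$ when $\alpha_n\sim\gamma_n^{1/4}$, and $\OP(\gamma_n^{1/2})$ when $\alpha_n\sim\gamma_n^{1/2}$.
\end{theorem}

Boundedness of $\gamma_n$ takes the place of the standing assumption in \cite{CP} that the estimators are consistent. It loses nothing, because $\|\Delta_0\|_p+\|\Delta_1\|_p=o_{\mathbb P}(1)$ allows $\gamma_n$ to be replaced by $\min(\gamma_n,1)$. If the two estimators have different rates, one applies the theorem with their sum.

Almost sure and mean-square versions of the rate are also stated in \cite{CP}. To recover them, we record a by-product of the proof, which is not needed for Theorem~\ref{th:rate}. It is the Schatten-norm form of the classical estimate for a noisy operator.

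\begin{proposition}\label{prop:pathwise}
Under Condition~\ref{cond:source}, for every realization of the estimators and every $\alpha>0$,
\[
\|\hat\Phi_\alpha-\rho^*\|_p\le\frac{\|\Delta_1\|_p+\|\rho\|_p\|\Delta_0\|_\infty+\alpha M}{2\sqrt\alpha}+M\|\Delta_0\|_\infty .
\]
\end{proposition}

\begin{remark}\label{rem:modes}
Here $\|\rho\|_p\le M\|\R_0\|_\infty<\infty$, so the bound is affine in the two errors, with nonrandom coefficients. Hence Theorem~\ref{th:rate} remains true when $\OP$ is replaced, in both hypothesis and conclusion, by an almost sure bound or by a bound in expectation. Moreover, $\Delta_0$ need only be controlled in operator norm.
\end{remark}

\begin{remark}
The usual two-point argument (cf.\ \cite[Chapter~3]{EHN}) shows that the exponent $1/2$ is the best that can hold uniformly over models and autocovariance estimators. Let $\dim\HH=\infty$, fix $\R_0$, and take a unit eigenvector $e$ whose eigenvalue $\lambda<1/M$ is as small as we please. Consider the two processes with $\rho_\pm=\pm M\lambda\,e\otimes e$ and Gaussian noise of covariance $\R_0-M^2\lambda^3e\otimes e$. Both have covariance $\R_0$, and they satisfy Condition~\ref{cond:source} with $w=\pm M\,e\otimes e$. For both, the pair $(\hR_0,\hR_1)=(\R_0,0)$ has $\Delta_0=0$ and $\|\Delta_1\|_p^2=M^2\lambda^4=:\gamma$. Since $\|\rho_+-\rho_-\|_p=2M\lambda$, any estimate computed from this pair has squared error at least $M^2\lambda^2=M\gamma^{1/2}$ for one of the two processes. This does not exclude faster rates for a particular sampling scheme.
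\end{remark}

We close the section by revisiting the two observation regimes treated in \cite{CP}. In both, Condition~\ref{cond:source} is assumed with $p\ge2$, so that $\|\Delta_h\|_p\le\|\Delta_h\|_2$.

\begin{example}[Fully observed curves]
If $\mathbb{E}\|X_0\|_\HH^4<\infty$, the sample autocovariances of $X_1,\dots,X_n$ satisfy $\mathbb{E}\|\Delta_h\|_2^2=O(n^{-1})$ for $h=0,1$ \cite[Theorems~4.1 and~4.7]{bosq}. By Remark~\ref{rem:modes}, the choice $\alpha_n\sim n^{-1/2}$ gives
\[
\mathbb{E}\|\hat\Phi_{\alpha_n}-\rho^*\|_p^2=O(n^{-1/2}),
\]
compared with $O(n^{-1/4})$ in \cite{CP}. For $p=2$, this matches the order obtained in probability in \cite{zhao} for the ridge estimator.
\end{example}

\begin{example}[Sparse and noisy measurements]
Suppose that each of $n$ curves is measured with error at $m$ locations, and that the smoothed autocovariances satisfy $\|\Delta_h\|_2^2=\OP(\gamma_n)$ for $h=0,1$, with $\gamma_n=(\log n/(nm))^{2r/(2r+1)}+n^{-1}$. This is the rate for Sobolev smoothness $r>1$ that \cite[Example~2]{CP} takes from \cite{CFSP}. With $\alpha_n\sim\gamma_n^{1/2}$, Theorem~\ref{th:rate} gives
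\[
\|\hat\Phi_{\alpha_n}-\rho^*\|_p^2=\OP\bigg(\Big(\frac{\log n}{nm}\Big)^{\frac{r}{2r+1}}+n^{-1/2}\bigg),
\]
which doubles both exponents in \cite{CP}.
\end{example}

\section{Proofs of formal statements}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Since $\hR_0$ commutes with $\hR_0^2+\alpha I$, we have $\hK(\hR_0^2+\alpha I)=\hR_0$. Together with $\rho^*=\R_0w$, this gives
\begin{equation}\label{eq:identity}
\hat\Phi_\alpha-\rho^*=\hK\big(\hR_{-1}-\hR_0^2w-\alpha w\big)+\Delta_0w .
\end{equation}

Every $f\in\HH$ can be written as $f=\hR_0^2g+\alpha g$, and then $\hK f=\hR_0g$. Hence
\[
4\alpha\|\hK f\|_\HH^2=4\langle\hR_0^2g,\alpha g\rangle_\HH\le\|\hR_0^2g+\alpha g\|_\HH^2=\|f\|_\HH^2 ,
\]
that is, $\|\hK\|_\infty^2\le1/(4\alpha)$.

As $\R_{-1}=\R_0^2w$, we have
\begin{equation}\label{eq:defect}
\hR_{-1}-\hR_0^2w=\Delta_1^*-(\Delta_0\R_0+\hR_0\Delta_0)w .
\end{equation}
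Both this operator and $\Delta_0w$ have squared $p$-norm $\OP(\gamma_n)$, because $\|w\|_p\le M$ and $\|\hR_0\|_\infty\le\|\R_0\|_\infty+\|\Delta_0\|_p=\OP(1)$. Taking norms in \eqref{eq:identity} therefore yields
\[
\|\hat\Phi_{\alpha_n}-\rho^*\|_p^2=\OP\Big(\frac{\gamma_n}{\alpha_n}+\alpha_n+\gamma_n\Big).
\]
This implies \eqref{eq:new} and \eqref{eq:old}, since $\gamma_n\le\gamma_n/\alpha_n\le\gamma_n/\alpha_n^3$ when $\alpha_n\le1$, and $\gamma_n/\alpha_n\le\gamma_n\le\alpha_n\sup_k\gamma_k$ when $\alpha_n>1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pathwise}]
Inserting \eqref{eq:defect} into \eqref{eq:identity} gives
\[
\hat\Phi_\alpha-\rho^*=\hK\big(\Delta_1^*-\Delta_0\rho^*-\alpha w\big)+(I-\hK\hR_0)\Delta_0w .
\]
With $f$ and $g$ as above, $(I-\hK\hR_0)f=\alpha g$, and $\|\alpha g\|_\HH\le\|f\|_\HH$ because $\langle\hR_0^2g,g\rangle_\HH\ge0$. Thus $\|I-\hK\hR_0\|_\infty\le1$. The claim follows on taking $p$-norms and using $\|\hK\|_\infty\le1/(2\sqrt\alpha)$.
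\end{proof}

\end{document}
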